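# The Kalman condition for the Navier–Stokes equations with generic forces, and stabilization by one delayed tangential actuator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Navier–Stokes equations in a smooth bounded domain of dimension two or three, with purely tangential boundary control. We prove that, after a generic smooth change of the steady force inside an arbitrarily small ball, two properties hold for every viscosity and every steady state. All Oseen eigenvalues are geometrically simple, and Munteanu's pointwise Kalman condition holds on an open dense part of the control boundary. Each such steady state is then locally stabilized, at any rate and under any known constant input delay, by a finite-dimensional linear controller with one suitably chosen tangential actuator and one wall shear sensor. No interior control is used. Localized actuators and sensors may also be prescribed before the generic force is chosen. In that case one of each suffices at a given viscosity, and two of each suffice at all viscosities. The proof uses the third-order effect of three short complex waves on the spectrum.

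## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected open set with smooth boundary and outer normal $n$. We study the system

$$
\begin{cases}
\partial_t y-\nu\Delta y+(y\cdot\nabla)y+\nabla p=f+h,\qquad \operatorname{div}y=0 &\text{in }\Omega,\\[2pt]
y=b+\sum_{i=1}^m u_i(t-\tau)\,g_i &\text{on }\partial\Omega .
\end{cases}\tag{1}
$$

The data are real and smooth up to the boundary, and they satisfy the following conditions.

1. The fields $f$ and $b$ do not depend on time, and $b$ is divergence free in $\Omega$.
2. A nonempty open set $\omega\subset\Omega$ is given, and $h$ belongs to the Fréchet space $\mathcal F=\{h\in C^\infty(\overline\Omega;\mathbb R^d):\operatorname{supp}h\subset\overline\omega\}$.
3. The profiles $g_i$ are tangent to $\partial\Omega$, the controls $u_i$ are scalar, and $\tau\ge0$ is a known constant.

A *steady state* $U$ is a time-independent $H^1$ solution of (1) with $u=0$. It is smooth. A subset of $\mathcal F$ is *residual* if it contains a countable intersection of open dense sets. Such a set is dense.

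For complex fields we write $\langle v,\phi\rangle=\int_\Omega v\cdot\phi\,dx$, without conjugation, and

$$\mathcal B(U,v)=(U\cdot\nabla)v+(v\cdot\nabla)U,\qquad S(\phi)=\nabla\phi+(\nabla\phi)^T .$$

Let $P$ be the Leray projection. The Oseen operator and its transpose, both with zero Dirichlet data, are

$$\mathcal Av=P\big(\nu\Delta v-\mathcal B(U,v)\big),\qquad \mathcal A^t\phi=P\big(\nu\Delta\phi+S(\phi)U\big).$$

Given $\rho>0$, let $\psi_1,\dots,\psi_N$ be a basis of the sum of the generalized eigenspaces of $\mathcal A^t$ with $\operatorname{Re}\lambda\ge-\rho$. Write $\mathcal A^t\psi_i=\sum_j\Lambda_{ij}\psi_j$. The matrix $\Lambda$ need not be diagonalizable.

Let $\Gamma\subset\partial\Omega$ be a nonempty open set with a smooth unit tangent field $e$. Suppose that $w$ solves the linearized system with boundary value $u(t,x)e(x)$ on $\Gamma$ and zero elsewhere. Then the vector $Y=(\langle w,\psi_i\rangle)_i$ satisfies

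$$\dot Y=\Lambda Y+\int_\Gamma u\,L\,dS,\qquad L=-\nu\,(e\cdot\partial_n\psi_1,\dots,e\cdot\partial_n\psi_N)^T .$$

Munteanu [17] designs delayed boundary feedbacks for non-diagonal systems under the assumption that

$$\det\big[\,L(x)\ \ \Lambda L(x)\ \ \cdots\ \ \Lambda^{N-1}L(x)\,\big]\neq0\tag{K}$$

on a set of positive measure. His motivation is the interior controller that Lasiecka and Triggiani [15] have to add to their tangential boundary feedback. He leaves open whether (K) holds for the Navier–Stokes equations.

Condition (K) cannot hold for all data. In a disc with $U=0$ there are multiple eigenvalues. For each $x$, a multiple eigenspace contains an eigenfunction with $e\cdot\partial_n\phi(x)=0$. So (K) fails everywhere once $\rho$ is large.

There is also a second difficulty. Condition (K) implies the unique continuation property

$$\mathcal A^t\phi=\lambda\phi,\quad\operatorname{Re}\lambda\ge-\rho,\quad \partial_n\phi=0\text{ on }\Gamma\quad\Longrightarrow\quad\phi=0 ,\tag{2}$$

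in which nothing is assumed about the pressure. This is not a local uniqueness statement. In a half-plane, the field $(x_2^2,0)$ with a linear pressure solves the Stokes system with zero velocity and zero shear on the boundary (see [10, 14]).

We prove that both difficulties disappear for a residual set of $h$, at all viscosities simultaneously.

The usual first-order perturbation argument does not give this. If $U$ is changed by a solenoidal field $W$, the first variation of the matrix element between $v$ and $\phi$ is $\int S(\phi)v\cdot W$. It vanishes for all $W$ when $S(\phi)v$ is a gradient, as it is for any two circular modes of the disc. We take instead a complex $W$ made of three short waves whose wave vectors sum to zero. The first two variations are then negligible, and the third is the integral of an algebraic expression in $v(x)$ and $S(\phi)(x)$. Complex analyticity carries this information back to small real forces.

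## 2. The main results

**Theorem 2.1.** *Fix $\Omega,f,b,\omega,\Gamma,e$ as above. There is a residual set of $h\in\mathcal F$ such that the following hold for every $\nu>0$ and every steady state.*

*(a) Every eigenvalue of $\mathcal A$ and of $\mathcal A^t$ has geometric multiplicity one.*

*(b) If $w$ is an eigenfunction of $\mathcal A$ or $\mathcal A^t$, then $e\cdot\partial_nw\neq0$ on an open dense subset of $\Gamma$.*

*(c) For every $\rho$ with $N\ge1$, condition (K) holds on an open dense subset of $\Gamma$.*

This follows from a multiplicity bound along families of flows. An *affine family with $k\ge0$ parameters* consists of data $(\nu_\mu,f_\mu,b_\mu)$, with $\nu_\mu>0$, that depend affinely on $\mu$ in an open set $\mathcal P\subset\mathbb R^k$. For a tangential vector measure $g$ on $\partial\Omega$, put

$$\ell_g(w)=\int_{\partial\Omega}\partial_nw\cdot dg .$$

A smooth profile $g$ is identified with the measure $g\,dS$. We call real tangential measures $g_1,\dots,g_m$ *admissible* if they are linearly independent and all vanish on a common nonempty open subset of $\partial\Omega$. The case $m=0$ is allowed.

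**Theorem 2.2.** *Fix an affine family with $k$ parameters and admissible $g_1,\dots,g_m$. There is a residual set of $h\in\mathcal F$ with the following property. For every $\mu\in\mathcal P$, every steady state, every $\lambda\in\mathbb C$ and $\mathcal A^\sharp\in\{\mathcal A,\mathcal A^t\}$, the number*

$$j=\dim\{w\in\ker(\lambda-\mathcal A^\sharp):\ \ell_{g_1}(w)=\dots=\ell_{g_m}(w)=0\}$$

*is zero or satisfies*

$$2j+m\le k+2 .\tag{3}$$

*If $k=0$, all eigenvalues of $\mathcal A$ are moreover algebraically simple.*

In particular, any $k+1$ admissible profiles detect every eigenfunction along the whole family.

For stabilization we use smooth tangential sensor profiles $g_1',\dots,g'_m$, the output $\mathsf Cw=(\ell_{g_i'}(w))_i$, and a controller with real matrices,

$$\dot x_c=A_cx_c+B_c\,\mathsf C(y-U),\qquad u=C_cx_c .\tag{4}$$

The initial data are a history $x_c^0\in H^1(-\tau,0)$ (a vector if $\tau=0$) and a solenoidal field $y_0\in H^1(\Omega)$ satisfying the boundary condition at $t=0$. We say that $U$ is *stabilizable by $(g,g')$* if, for every $\tau\ge0$ and $\rho>0$, there are a controller (4) and a constant $C$ with the following property. Whenever $\|y_0-U\|_{H^1}+\|x_c^0\|_{H^1}$ is small enough, the system (1), (4) has a unique global strong solution, and

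$$\|y(t)-U\|_{H^1}+|x_c(t)|\le Ce^{-\rho t}\big(\|y_0-U\|_{H^1}+\|x_c^0\|_{H^1}\big).\tag{5}$$

**Theorem 2.3.** *Fix $\Omega,f,b,\omega$.*

*(i) Let $h$ be as in Theorem 2.1. For every $\nu>0$, every steady state $U$ and every nonempty open $\Gamma'\subset\Gamma$, there is $\sigma\in C_c^\infty(\Gamma')$ such that $U$ is stabilizable with $m=1$ and $g_1=g_1'=\sigma e$.*

*(ii) Prescribe $\nu$, one smooth admissible profile $g_1$ and one smooth admissible profile $g_1'$. For a residual set of $h$, every steady state is stabilizable by them.*

*(iii) Prescribe smooth admissible pairs $(g_1,g_2)$ and $(g_1',g_2')$. For a residual set of $h$, every steady state at every viscosity is stabilizable by them.*

The controller and the size of the neighbourhood depend on $\nu$, $U$, $\tau$ and $\rho$.

Tangential stabilization was developed by Barbu, Lasiecka and Triggiani [5]. For a small control patch and a general steady state, the results of [15, 14] add an interior control because (2) is not available. Barbu [4] uses oblique boundary controls. When all components of the wall velocity are controlled, unique continuation follows from [10], and the necessary number of actuators is the largest geometric multiplicity of an unstable eigenvalue [3]. Channel flows allow explicit designs [16, 13]. Among recent works, [20] obtains controllability with a scalar boundary control, including a tangential case, by open-loop controls that oscillate along the wall. The paper [21] counts interior actuators and outputs. We know of no earlier proof that (2) or (K) is generic for the Oseen operator.

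Genericity with respect to the force goes back to Foias and Temam [11]. Generic simplicity is classical for self-adjoint elliptic operators [19], and it is known for the Stokes operator under changes of the domain [18, 7]. The third-order term used below is a form of the anisotropic kinetic alpha effect of Frisch, She and Sulem [12]. The controller of Section 4 combines standard ideas: Artstein's reduction [2], also used in [17], and rational approximation of a stable remainder [8].

## 3. Proof of the main results

Let $X=L^4_\sigma(\Omega)$ and $D=W^{2,4}\cap W^{1,4}_0\cap X$, both complex. Let $\mathcal U$ be the space of real solenoidal $W^{2,4}$ fields. Since $W^{2,4}\subset C^1(\overline\Omega)$, each $\ell_g$ is continuous on $D$. For $\nu>0$ and $U\in\mathcal U$, the operator $\lambda-\mathcal A^\sharp:D\to X$ is Fredholm of index zero. It is invertible for $\lambda$ outside a discrete set, and it depends linearly on $(\nu,U,\lambda)$. When $U$ is smooth, generalized eigenfunctions are smooth, so multiplicities are the same as in $L^2$.

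Let $\delta$ be a smooth function equal to the distance to $\partial\Omega$ near $\partial\Omega$. The fields $\operatorname{curl}(\delta^2\sigma/2)$, with $\sigma$ smooth, belong to $D$. Their normal derivatives give all smooth tangential fields. Therefore, for a tangential measure $g$,

$$\ell_g=0\text{ on }D\quad\Longrightarrow\quad g=0 .\tag{6}$$

### 3.1. Two facts about analytic sets

Dimensions are complex. We use the elementary dimension theory in [6].

**Lemma 3.1.** *Let $\Phi_0$ be a holomorphic vector function on a ball centred at $0\in\mathbb C^M$, whose zero set has codimension at least $q$ at $0$. There is a neighbourhood of $0$ in which the zero set of every holomorphic $\Phi$ uniformly close to $\Phi_0$ has codimension at least $q$.*

*Proof.* Choose linear coordinates $(z',z'')\in\mathbb C^{M-q}\times\mathbb C^q$ and a small $r>0$ such that $\Phi_0(0,z'')\ne0$ for $|z''|=r$. Then $\Phi(z',z'')\neq0$ for $|z''|=r$, for small $z'$ and for $\Phi$ close to $\Phi_0$. The zeros of $\Phi(z',\cdot)$ in $|z''|<r$ form a compact analytic set, which is finite. So the zero set of $\Phi$ has dimension at most $M-q$. ∎

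The next lemma is Eisenbud's bound for 1-generic matrices [9]. We include its proof.

**Lemma 3.2.** *Let $M(s)$ be an $(r+m)\times r$ matrix that depends linearly on a complex vector $s$. Suppose that the linear form $s\mapsto\vartheta\cdot M(s)\zeta$ is nonzero whenever $\vartheta\ne0$ and $\zeta\neq0$. Then, for $1\le j\le r$, the set $\{s:\dim\ker M(s)\ge j\}$ has codimension at least $2j+m-1$.*

*Proof.* Take a general point $s_0$ of an irreducible component. Near $s_0$ the component is smooth, and the kernel has constant dimension $j'\ge j$ on it. Let $\zeta\in\ker M(s_0)$ and $\vartheta\in\ker M(s_0)^T$. Extend $\zeta$ to a local section of the kernel bundle and differentiate $M(s)\zeta(s)=0$. This gives $\vartheta\cdot M(\dot s)\zeta=0$ for all tangent vectors $\dot s$.

Hence $(\vartheta,\zeta)\mapsto\vartheta\cdot M(\cdot)\zeta$ is a bilinear map from $\mathbb C^{j'+m}\times\mathbb C^{j'}$ to the conormal space, and it vanishes on no pair of nonzero vectors. The Segre variety $\mathbb P^{j'+m-1}\times\mathbb P^{j'-1}$ meets every projective subspace of codimension at most $2j'+m-2$. So the conormal space has dimension at least $2j'+m-1$. ∎

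### 3.2. Thin sets are avoided by generic forces

Let $Z$ be a locally closed set of triples $(\nu,U,\lambda)\in(0,\infty)\times\mathcal U\times\mathbb C$. We call $Z$ *$q$-thin* if the following objects exist at each of its points $(\nu_0,U_0,\lambda_0)$ with $U_0$ smooth:

- a holomorphic map $\Phi$ with finite-dimensional values, defined near this point for complex $\nu$ and $U$, which vanishes on $Z$;
- a finite-dimensional space $\mathcal W$ of complex solenoidal fields in $C_c^\infty(\omega)$ such that the zero set of $(W,\lambda)\mapsto\Phi(\nu_0,U_0+W,\lambda)$ has codimension at least $q$ in $\mathcal W\times\mathbb C$ at $(0,\lambda_0)$.

**Proposition 3.3.** *Fix an affine family with $k$ parameters, and let $Z$ be $(k+2)$-thin. For a residual set of $h\in\mathcal F$, there are no $\mu$, $\lambda$ and steady state $U$ with $(\nu_\mu,U,\lambda)\in Z$.*

*Proof.* Call $(\mu,U,\lambda,h)$ *bad* if $U$ is a steady state for $(\mu,h)$ and $(\nu_\mu,U,\lambda)\in Z$. The bad quadruples form a separable metrizable space. It therefore suffices to give each bad $(\mu_0,U_0,\lambda_0,h_0)$ a closed neighbourhood $\mathcal N\times\mathcal V$ such that

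$$\Sigma=\{h\in\mathcal V:\ (\mu,U,\lambda,h)\text{ is bad for some }(\mu,U,\lambda)\in\mathcal N\}$$

is closed and has empty interior.

If $\mathcal N$ is small, $\Sigma$ is closed. Indeed, a sequence of steady states that is bounded in $W^{2,4}$ has a subsequence converging in $C^1$. If the data converge, Stokes regularity gives convergence in $W^{2,4}$. We conclude because $Z$ is locally closed.

Take $\Phi$ and $\mathcal W$ from the definition. Choose a finite-dimensional space $\mathcal Y\subset C_c^\infty(\omega;\mathbb R^d)$ whose complexification $\mathcal Y_{\mathbb C}$ has two properties. The first is $\operatorname{Ran}\mathcal A+P\mathcal Y_{\mathbb C}=X$ at the base point. This can be arranged because no nonzero element of $\ker\mathcal A^t$ vanishes on $\omega$ (see the first step in the proof of Lemma 3.5). The second is that $\mathcal Y_{\mathbb C}$ contains

$$\eta(W)=-\nu_{\mu_0}\Delta W+\mathcal B(U_0,W)+(W\cdot\nabla)W\qquad\text{for all }W\in\mathcal W .$$

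This can be arranged because $\eta(\cdot)$ is a polynomial map.

Let $\mathcal M_h$ be the set of complex triples $(\mu,U,\eta)$ near $(\mu_0,U_0,0)$ such that $U-b_\mu\in D$, $\eta\in\mathcal Y_{\mathbb C}$ and

$$P\big(-\nu_\mu\Delta U+(U\cdot\nabla)U-f_\mu-h-\eta\big)=0 .$$

By the implicit function theorem, $\mathcal M_h$ is a complex manifold of dimension $k+\dim\mathcal Y$ for $h$ near $h_0$. It is parametrized by a fixed ball, and the parametrization depends continuously on $h$ in the uniform norm.

The manifold $\mathcal M_{h_0}$ contains the submanifold $\{(\mu_0,U_0+W,\eta(W)):W\in\mathcal W\text{ small}\}$. The codimension of an analytic germ cannot increase when it is restricted to a submanifold. So the zero set of $\Phi(\nu_\mu,U,\lambda)$ in $\mathcal M_{h_0}\times\mathbb C$ has codimension at least $k+2$ at the base point. By Lemma 3.1, the same bound holds in a fixed neighbourhood in $\mathcal M_h\times\mathbb C$, for all $h$ near $h_0$. There the zero set has dimension at most $\dim\mathcal Y-1$.

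Stratify this set so that the projection onto $\eta$ has constant rank on each stratum. The image lies in countably many complex submanifolds of $\mathcal Y_{\mathbb C}$ of positive codimension. Each of them lies locally in the zero set of a nonzero holomorphic function, so it meets the real space $\mathcal Y$ in a null set. Thus, if $\mathcal N$ and $\mathcal V$ are small, every $h\in\mathcal V$ admits arbitrarily small $\eta\in\mathcal Y$ with $h+\eta\notin\Sigma$. ∎

### 3.3. The effect of three waves

Fix a ball $\mathcal O\Subset\omega$, a number $\nu>0$ and a smooth $U\in\mathcal U$. Put

$$Tv=\lambda v-\nu\Delta v+\mathcal B(U,v),\qquad T^t\phi=\lambda\phi-\nu\Delta\phi-S(\phi)U .$$

A *wave* is a family $a_\varepsilon(x)\mathbf e_\xi$, where $\mathbf e_\xi=\exp(\mathrm i\,\xi\cdot x/\varepsilon)$ and $\xi\in\mathbb R^d\setminus\{0\}$. The amplitudes $a_\varepsilon$ are supported in a fixed compact subset of $\mathcal O$ and are bounded in every $C^l$. Error terms in amplitudes are understood in every $C^l$. The integral of a wave against a smooth function is $O(\varepsilon^\infty)$.

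If $a\cdot\xi=0$, the field

$$[a]_\xi=\operatorname{div}\Big(\frac{\varepsilon}{\mathrm i|\xi|^2}(a\otimes\xi-\xi\otimes a)\,\mathbf e_\xi\Big)=(a+O(\varepsilon))\,\mathbf e_\xi$$

is solenoidal. Here the divergence acts on the second index.

Let $P_\xi$ be the orthogonal projection onto $\xi^\perp$. Given a wave $F=a\mathbf e_\xi$, set

$$w=\frac{\varepsilon^2}{\nu|\xi|^2}[P_\xi a]_\xi,\qquad p=\frac{\varepsilon\,a\cdot\xi}{\mathrm i|\xi|^2}\mathbf e_\xi .$$

Then $Tw+\nabla p-F$ is $\varepsilon$ times a wave. Repeating this step on the remainder, we obtain a solenoidal wave $w$, supported in $\operatorname{supp}F$, such that

$$Tw+\nabla p=F+\varepsilon^{30}(\text{wave}),\qquad w=\frac{\varepsilon^2}{\nu|\xi|^2}\big(P_\xi a+O(\varepsilon)\big)\mathbf e_\xi .\tag{7}$$

We then write $Tw\simeq F$. The construction also applies to $T^t$, and to finite sums of waves multiplied by powers of $\varepsilon$.

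Choose an orthonormal frame $(e_1,\dots,e_d)$. Put $\beta=2$ if $d=2$ and $\beta=1$ if $d=3$. In the plane of $e_1,e_2$ define

$$
\begin{aligned}
\xi_1&=(1,\beta),&\xi_2&=(1,-\beta),&\xi_3&=(-2,0),\\
a_1&=(-\beta,1),&a_2&=(\beta,1),&a_3&=(0,-2).
\end{aligned}
$$

No sum of two of the $\xi_j$ vanishes. A sum of three, with repetitions allowed, vanishes only if it is $\xi_1+\xi_2+\xi_3$. For $\chi\in C_c^\infty(\mathcal O)$ set

$$W_\varepsilon=\sum_{j=1}^3[\chi a_j]_{\xi_j},\qquad Vv=\mathcal B(W_\varepsilon,v),\qquad V^t\phi=-S(\phi)W_\varepsilon .\tag{8}$$

Then $\langle Vv,\phi\rangle=\langle v,V^t\phi\rangle$ for solenoidal $v$. Finally, for a vector $v$ and a symmetric traceless matrix $S$, put

$$\alpha(v,S)=\begin{cases}\frac{48}{125}\,Sv\cdot e_2,&d=2,\\[2pt] -(v\cdot e_2)(Se_3\cdot e_3),&d=3.\end{cases}\tag{9}$$

**Lemma 3.4.** *Let $v,\phi$ be smooth solenoidal fields in $\mathcal O$. Define $v_1,v_2,\phi_1,\phi_2$ by*

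$$Tv_1\simeq Vv,\quad Tv_2\simeq Vv_1,\quad T^t\phi_1\simeq V^t\phi,\quad T^t\phi_2\simeq V^t\phi_1 .$$

*Then $\langle Vv,\phi\rangle$, $\langle Vv_1,\phi\rangle$ and $\langle V^t\phi_1,v\rangle$ are $O(\varepsilon^\infty)$. Both $\langle Vv_2,\phi\rangle$ and $\langle V^t\phi_2,v\rangle$ equal*

$$-\frac{\varepsilon^2}{\nu^2}\int\chi^3\,\alpha\big(v,S(\phi)\big)\,dx+O(\varepsilon^3).$$

*The estimates are uniform for bounded $\lambda$ and for $v,\phi$ in bounded subsets of $C^\infty(\mathcal O)$.*

*Proof.* The first three integrals contain only the nonzero wave vectors $\xi_j$ and $\xi_j+\xi_k$. So they are $O(\varepsilon^\infty)$.

Put $c_j=v\cdot\xi_j/|\xi_j|^2$. The leading term of $Vv$ is $\mathrm i\varepsilon^{-1}\chi\sum_j(v\cdot\xi_j)a_j\mathbf e_{\xi_j}$. By (7),

$$v_1=\frac{\mathrm i\varepsilon}{\nu}\sum_j\big(\chi c_ja_j+O(\varepsilon)\big)\mathbf e_{\xi_j}.$$

For $\{j,k,l\}=\{1,2,3\}$, let $\mathbf n_l=(a_j\cdot\xi_l)a_k+(a_k\cdot\xi_l)a_j$. We have $a_j\cdot\xi_k=-a_j\cdot\xi_l$. Hence the amplitude of $\mathbf e_{-\xi_l}$ in $Vv_1$ is $\nu^{-1}\chi^2(c_j+c_k)\mathbf n_l+O(\varepsilon)$. Its amplitude in $v_2$ is therefore

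$$\frac{\varepsilon^2}{\nu^2}\Big(\chi^2\,\frac{c_j+c_k}{|\xi_l|^2}\,P_{\xi_l}\mathbf n_l+O(\varepsilon)\Big).$$

The remaining wave vectors of $v_2$ are the $2\xi_j$. They contribute $O(\varepsilon^\infty)$ to $\langle Vv_2,\phi\rangle=-\int S(\phi)W_\varepsilon\cdot v_2$. This proves the formula for $\langle Vv_2,\phi\rangle$ with

$$\alpha(v,S)=\sum_{l=1}^3\frac{c_j+c_k}{|\xi_l|^2}\;Sa_l\cdot P_{\xi_l}\mathbf n_l .\tag{10}$$

The Appendix shows that (10) equals (9).

The fields $v_1,v_2,\phi_1,\phi_2$ are solenoidal and compactly supported. So we may integrate by parts and discard gradients. Up to errors $O(\varepsilon^{30})$,

$$\langle V^t\phi_2,v\rangle=\langle\phi_2,Tv_1\rangle=\langle V^t\phi_1,v_1\rangle=\langle\phi_1,Tv_2\rangle=\langle V^t\phi,v_2\rangle=\langle Vv_2,\phi\rangle .\qquad∎$$

A *rigid motion* is a field $a+Mx$ with $M^T=-M$. Complex coefficients and the zero field are allowed.

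**Lemma 3.5.** *Let $v,\phi$ be smooth solenoidal fields in $\Omega$ such that $Tv$ and $T^t\phi$ are gradients. Suppose that $v\not\equiv0$ and that $\phi$ is not a rigid motion. If $d=2$, suppose also that $\operatorname{curl}U$ is not constant in $\mathcal O$. Then $\alpha(v(x),S(\phi)(x))\ne0$ for some $x\in\mathcal O$ and some frame.*

*Proof.* We first recall interior unique continuation. Modulo gradients, both equations have the form $\nu\Delta w\pm(U\cdot\nabla)w+M(x)w=0$ with a smooth matrix $M$. Take the curl and use $\Delta w=-\operatorname{curl}\operatorname{curl}w$. The vector $\mathbf w=(w,\operatorname{curl}w)$ then satisfies $|\Delta\mathbf w|\le C(|\mathbf w|+|\nabla\mathbf w|)$. By Aronszajn's theorem [1], a smooth solution of this inequality that vanishes on an open set vanishes throughout $\Omega$. In particular, $v\neq0$ on an open dense set.

Suppose that $S(\phi)=0$ on a ball. Then $\phi$ agrees there with a rigid motion $\mathbf r$, and $T^t\mathbf r=\lambda\mathbf r$ is a gradient there. So $\lambda\mathbf r$ is constant, and $\mathbf r$ solves the equation in all of $\Omega$. Unique continuation gives $\phi=\mathbf r$, which is excluded. Hence $S(\phi)\ne0$ on an open dense set.

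Let $d=3$, and take $x\in\mathcal O$ where $v\ne0$ and $S(\phi)\ne0$. The two factors in (9) are real analytic functions on the connected group $SO(3)$, and neither vanishes identically. So their product does not vanish identically.

Let $d=2$. Choose a ball in $\mathcal O$ on which $v$, $S(\phi)$ and $\nabla\operatorname{curl}U$ do not vanish. Suppose that $S(\phi)v=0$ throughout this ball. Write $v=(v^1,v^2)$. Then

$$v^1S_{11}+v^2S_{12}=0,\qquad -v^2S_{11}+v^1S_{12}=0 .$$

This forces $(v^1)^2+(v^2)^2=0$, so $v^2=\pm\mathrm iv^1$ with a fixed sign. It follows that $\operatorname{curl}v=\pm\mathrm i\operatorname{div}v=0$. The curl of the equation for $v$ now reduces to

$$0=v\cdot\nabla\operatorname{curl}U=v^1(\partial_1\pm\mathrm i\partial_2)\operatorname{curl}U .$$

Since $U$ is real, this is a contradiction. So $S(\phi)v\ne0$ at some point, and we choose $e_2$ accordingly. ∎

### 3.4. The degenerate sets are thin

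Fix $\mathcal A^\sharp$ and admissible $g_1,\dots,g_m$. Define

$$\mathcal Tw=\big((\lambda-\mathcal A^\sharp)w,\ \ell_{g_1}(w),\dots,\ell_{g_m}(w)\big),\qquad\mathcal T:D\to X\times\mathbb C^m .$$

This operator has index $-m$. We consider three sets of triples $(\nu,U,\lambda)$.

- For $j\ge1$, $Z_j$ is the closed set where $\dim\ker\mathcal T\ge j$.
- $Z_{\rm J}$ is the set where $\lambda$ is an eigenvalue of $\mathcal A$ that is geometrically simple but not algebraically simple.
- If $d=2$, $Z_*$ is the closed set where $\operatorname{curl}U$ is constant in $\mathcal O$. If $d=3$, $Z_*=\emptyset$.

**Proposition 3.6.** *The set $Z_*$ is $q$-thin for every $q$. The set $Z_j\setminus Z_*$ is $(2j+m-1)$-thin. The set $Z_{\rm J}\setminus Z_*$ is $2$-thin.*

*Proof.* For $Z_*$ with $d=2$, choose independent real functions $\varphi_1,\dots,\varphi_q\in C_c^\infty(\mathcal O)$ of mean zero. Let $\mathcal W$ be spanned by the fields $\nabla^\perp\varphi_i$, and let $\Phi=(\langle U,\nabla^\perp\varphi_i\rangle)_i$. Then $\Phi$ vanishes on $Z_*$. Its zero set in $\mathcal W\times\mathbb C$ is $\{0\}\times\mathbb C$, which has codimension $q$.

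Now let $(\nu_0,U_0,\lambda_0)\in Z_j\setminus Z_*$ with $U_0$ smooth. Write $\mathcal T_0$ for the operator at this point, and put $r=\dim\ker\mathcal T_0$.

*Step 1. Reduction to a matrix.* Choose $R_+:D\to\mathbb C^r$, given by pairing with smooth fields, that is injective on $\ker\mathcal T_0$. Choose $R_-:\mathbb C^{r+m}\to X\times\mathbb C^m$, with smooth first components, whose range complements that of $\mathcal T_0$. For complex $(\nu,U,\lambda)$ near the base point, the problem

$$\mathcal Tw-R_-c=\mathbf f,\qquad R_+w=\zeta\tag{11}$$

has a unique solution $(w,c)$, which is holomorphic in the parameters. When $\mathbf f=0$, write $c=E(\nu,U,\lambda)\zeta$. Then $E$ is an $(r+m)\times r$ matrix, $R_+$ maps $\ker\mathcal T$ isomorphically onto $\ker E$, and $E$ vanishes at the base point. Let $\Phi$ be the list of minors of $E$ of order $r-j+1$. It vanishes on $Z_j$.

From now on $\nu=\nu_0$, and we omit it from the notation. At $U=U_0$ and for $\lambda$ near $\lambda_0$, we name the parts of the solution of (11) as follows. When $\mathbf f=0$, write $w=w_\lambda(\zeta)$. When $\mathbf f=(PF,0)$ and $\zeta=0$, write $w=GF$ and

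$$-\vartheta\cdot c=\langle F,w'_\lambda(\vartheta)\rangle,\qquad\vartheta\in\mathbb C^{r+m}.$$

This defines a field $w_\lambda'(\vartheta)\in L^{4/3}_\sigma(\Omega)$.

Let $T^\sharp\in\{T,T^t\}$ correspond to $\mathcal A^\sharp$. Apply (11) to $(w,c)=(\varphi,0)$, where $\varphi$ is a solenoidal test field. We obtain

$$\langle T^\sharp\varphi,w_\lambda'(\vartheta)\rangle=\vartheta\cdot E(U_0,\lambda)R_+\varphi .$$

So $w_\lambda$ and $w'_\lambda$ solve mutually transposed Oseen systems with smooth right-hand sides, which vanish at $\lambda_0$. By interior elliptic regularity, both are smooth in $\Omega$, with local bounds uniform in $\lambda$. Set $(v,\phi)=(w_\lambda,w_\lambda')$ if $\mathcal A^\sharp=\mathcal A$, and $(v,\phi)=(w'_\lambda,w_\lambda)$ otherwise.

*Step 2. Choice of the waves.* Let $\lambda=\lambda_0$, $\zeta\ne0$ and $\vartheta\neq0$. We check the hypotheses of Lemma 3.5.

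The field $w_{\lambda_0}$ is a nonzero element of $D$. The functional $\mathbf f\mapsto-\vartheta\cdot c$, defined by (11) with $R_+w=0$, is nonzero and annihilates $\operatorname{Ran}\mathcal T_0$. Thus there is $\gamma\in\mathbb C^m$, with $(w'_{\lambda_0},\gamma)\neq0$, such that

$$\langle(\lambda_0-\mathcal A^\sharp)\varphi,w'_{\lambda_0}\rangle+\sum_i\gamma_i\ell_{g_i}(\varphi)=0\qquad\text{for all }\varphi\in D .\tag{12}$$

By (6) and the independence of the $g_i$, we have $w'_{\lambda_0}\neq0$.

A rigid motion that vanishes on an open part of $\partial\Omega$ is zero. So $\phi$ is not a rigid motion when $\mathcal A^\sharp=\mathcal A^t$. Suppose that $\mathcal A^\sharp=\mathcal A$ and that $\phi=w'_{\lambda_0}$ is a rigid motion. Then $\phi$ is tangent to $\partial\Omega$, and $\lambda_0\phi$ is a gradient. By Green's formula, the first term of (12) is $-\nu\int_{\partial\Omega}\partial_n\varphi\cdot\phi\,dS$. Hence (6) gives $\nu\phi\,dS=\sum_i\gamma_ig_i$. By admissibility, $\phi$ vanishes on an open part of $\partial\Omega$. So $\phi=0$, a contradiction.

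Lemma 3.5 therefore applies to every such pair $(\vartheta,\zeta)$. By compactness of the unit spheres, there are finitely many points $x_i\in\mathcal O$ and frames such that the bilinear forms

$$(\vartheta,\zeta)\mapsto\alpha_i\big(v(x_i),S(\phi)(x_i)\big)$$

have no common zero with $\vartheta\ne0$ and $\zeta\ne0$. This property survives small changes of the forms. So we may take the $x_i$ distinct. We may then replace evaluation at $x_i$ by integration against $\chi_i^3$, where the $\chi_i\ge0$ have small disjoint supports and $\int\chi_i^3=1$. Define matrices $M_i(\lambda)$, continuous in $\lambda$, by

$$\vartheta\cdot M_i(\lambda)\zeta=-\nu^{-2}\int\chi_i^3\,\alpha_i\big(v,S(\phi)\big)\,dx .$$

Let $W^i_\varepsilon$ be the corresponding fields (8). For complex $t$ with $|t|\le1$, put $W_\varepsilon(t)=\sum_it_iW_\varepsilon^i$.

*Step 3. Expansion of the matrix.* Let $V^\sharp$ be the operator $V$ or $V^t$ built from $W_\varepsilon(t)$. Its norm from $D$ to $L^4$ is $O(\varepsilon^{-1})$. Replacing $U_0$ by $U_0+\varepsilon^7W_\varepsilon(t)$ changes $U_0$ by $O(\varepsilon^5)$ in $W^{2,4}$, and adds $\varepsilon^7PV^\sharp$ to $\lambda-\mathcal A^\sharp$. The Neumann series gives

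$$
\vartheta\cdot\big[E(U_0+\varepsilon^7W_\varepsilon(t),\lambda)-E(U_0,\lambda)\big]\zeta=\sum_{l=0}^{2}(-1)^l\varepsilon^{7(l+1)}\big\langle V^\sharp(GV^\sharp)^lw_\lambda,w'_\lambda\big\rangle+O(\varepsilon^{24}).
$$

If $T^\sharp w\simeq F$, then $\ell_{g_i}(w)=0$ and $R_+w=O(\varepsilon^\infty)$. So $GF=w+O(\varepsilon^{30})$ in $D$. We may therefore replace each application of $G$ by the construction (7).

That construction preserves supports, so different indices $i$ do not interact. By Lemma 3.4, the terms with $l=0,1$ are negligible, and the term with $l=2$ has order $\varepsilon^{21+2}$. We obtain

$$E(U_0+\varepsilon^7W_\varepsilon(t),\lambda)=E(U_0,\lambda)+\varepsilon^{23}\sum_it_i^3M_i(\lambda)+O(\varepsilon^{24}),\tag{13}$$

uniformly for $|t|\le1$ and $\lambda$ near $\lambda_0$.

*Step 4. Codimension.* By (13), as $\varepsilon\to0$,

$$\varepsilon^{-23}E\big(U_0+\varepsilon^7W_\varepsilon(t),\lambda_0+\varepsilon^{23}z\big)\longrightarrow z\,\partial_\lambda E(U_0,\lambda_0)+\sum_it_i^3M_i(\lambda_0),$$

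uniformly near $(t,z)=0$. The limit is linear in the variables $s=(z,(t_i^3)_i)$. By Step 2, it satisfies the hypothesis of Lemma 3.2. The map $(t,z)\mapsto s$ has finite fibres. So the minors of order $r-j+1$ of the limit vanish on a set of codimension at least $2j+m-1$.

By Lemma 3.1, the same bound holds at the origin for the left-hand side, for one fixed small $\varepsilon$. Taking $\mathcal W=\operatorname{span}\{W_\varepsilon^i\}$ proves the assertion for $Z_j\setminus Z_*$.

*Step 5. Jordan blocks.* Near a point of $Z_{\rm J}$, use (11) with $\mathcal A^\sharp=\mathcal A$, $m=0$ and $r=1$. Now $E$ is a scalar function. Differentiating $(\lambda-\mathcal A)w=R_-E$ gives

$$w+(\lambda-\mathcal A)\partial_\lambda w=R_-\partial_\lambda E .$$

Where $E=0$, the ranges of $R_-$ and $\lambda-\mathcal A$ are complementary. So the eigenfunction $w$ lies in the range of $\lambda-\mathcal A$ exactly when $\partial_\lambda E=0$. Thus $Z_{\rm J}$ is locally the zero set of $\Phi=(E,\partial_\lambda E)$. In particular, it is locally closed.

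Let the base point lie outside $Z_*$, with $U_0$ smooth. Since the spectrum is discrete, $E(U_0,\lambda)=c_0(\lambda-\lambda_0)^q+\cdots$ with $c_0\ne0$ and $q\ge2$. One field $W^1_\varepsilon$ suffices in Step 2, and $M_1(\lambda_0)\ne0$. By (13),

$$\varepsilon^{-23}E\big(U_0+\varepsilon^7tW^1_\varepsilon,\lambda_0+\varepsilon^{23/q}z\big)\longrightarrow c_0z^q+M_1(\lambda_0)t^3 .$$

The convergence is locally uniform, so the $z$-derivatives converge too. The limit and its $z$-derivative vanish together only at the origin of $\mathbb C^2$. Lemma 3.1 gives codimension two. ∎

### 3.5. End of the proofs

*Proof of Theorem 2.2.* If $j\ge1$ violates (3), then $2j+m-1\ge k+2$. By Propositions 3.3 and 3.6, a residual set of $h$ avoids both $Z_*$ and $Z_j\setminus Z_*$. We intersect these sets over all such $j$ and both choices of $\mathcal A^\sharp$.

Now let $k=0$. The case $m=0$ of what we have just proved gives a residual set on which all eigenvalues are geometrically simple. Another residual set avoids $Z_{\rm J}\setminus Z_*$. On the intersection of all these sets, every eigenvalue is algebraically simple. ∎

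*Proof of Theorem 2.1.* Use the family $\nu_\mu=\mu\in(0,\infty)$, for which $k=1$. With $m=0$, inequality (3) gives (a).

Let $\{x_i\}$ be a countable dense subset of $\Gamma$. Apply Theorem 2.2 with $m=2$ to each pair of distinct measures $e(x_i)\delta_{x_i}$, and intersect the residual sets. For every eigenfunction $w$, the continuous function $e\cdot\partial_nw$ then vanishes at no more than one of the $x_i$. This gives (b).

A vector $c$ is a left eigenvector of $\Lambda$ exactly when $\phi=\sum_ic_i\psi_i$ is an eigenfunction of $\mathcal A^t$. In that case $c\cdot L(x)=-\nu\,e\cdot\partial_n\phi(x)$. By the Hautus test, (K) holds at $x$ if this number is nonzero for every such $\phi$. By (a), there are finitely many such $\phi$ up to scalar factors. So (b) implies (c). ∎

## 4. Stabilization of the Navier–Stokes equations with delayed tangential control

**Proposition 4.1.** *Let $U$ be a steady state, and let $g_i,g_i'$ be smooth tangential profiles. Suppose that no eigenfunction of $\mathcal A^t$ is annihilated by all the $\ell_{g_i}$, and that no eigenfunction of $\mathcal A$ is annihilated by all the $\ell_{g_i'}$. Then $U$ is stabilizable by $(g,g')$.*

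*Proof.* Fix $\tau$ and $\rho$. We work in $H=L^2_\sigma(\Omega)$, where $\mathcal A$ has compact resolvent and generates an analytic semigroup.

Extend each $g_i$ to a smooth solenoidal field $G_i$ of the form $\operatorname{curl}(\delta\sigma_i)$. Since $g_i$ is tangential, $G_i\in H$. Put $\mathsf Ga=\sum_ia_iG_i$ and $\mathsf Fa=P(\nu\Delta\mathsf Ga-\mathcal B(U,\mathsf Ga))$. With $a(t)=u(t-\tau)$ and $w=y-U=z+\mathsf Ga$, system (1) becomes

$$\dot z=\mathcal Az+\mathsf Fa-\mathsf G\dot a-P\big((w\cdot\nabla)w\big).\tag{14}$$

*Step 1. The controller.* Let $\Pi$ be the spectral projection of $\mathcal A$ for the half-plane $\mathbb H=\{\operatorname{Re}s\ge-\rho\}$, and let $\Pi'=I-\Pi$. Put

$$\Lambda=\mathcal A|_{\Pi H},\qquad B_0=\Pi\mathsf F-\Lambda\Pi\mathsf G,\qquad C_0=\mathsf C|_{\Pi H}.$$

If $\phi$ is an eigenfunction of $\mathcal A^t$ with eigenvalue in $\mathbb H$, Green's formula gives $\langle B_0a,\phi\rangle=-\nu\sum_ia_i\ell_{g_i}(\phi)$. By the Hautus test, $(\Lambda,B_0)$ is controllable and $(C_0,\Lambda)$ is observable.

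Fix $\kappa>\rho$. Put $\theta(s)=e^{-s\tau}/(s+\kappa)$ and $B_1=\theta(\Lambda)B_0$. The matrix $\theta(\Lambda)$ is invertible and commutes with $\Lambda$, so $(\Lambda,B_1)$ is controllable. Choose real $K$ and $J$ such that $\Lambda+B_1K$ and $\Lambda+JC_0$ have no spectrum in $\mathbb H$. Define

$$\Theta(s)=(s-\Lambda)^{-1}\big(\theta(s)-\theta(\Lambda)\big),$$

$$Q(s)=C_0\Theta(s)B_0+\theta(s)\,\mathsf C\big[\Pi'\mathsf G+(s-\mathcal A)^{-1}\Pi'(\mathsf F-s\mathsf G)\big].$$

Both functions are holomorphic near $\mathbb H$. Since $|\mathsf Cz|\le C\|z\|_{H^{7/4}}$, we have $\|\mathsf C(s-\mathcal A)^{-1}\|=O(|s|^{-1/8})$. Hence $Q(s)\to0$ as $s\to\infty$ in $\mathbb H$.

The map $s\mapsto(s+\kappa)^{-1}$ sends $\mathbb H\cup\{\infty\}$ onto a closed disc. So $Q$ is a uniform limit on $\mathbb H$ of real matrix polynomials in $(s+\kappa)^{-1}$ without constant term. Let $Q_0$ be such a polynomial, realized by a chain of filters with pole $-\kappa$. The controller is

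$$\dot u=-\kappa u+\upsilon,\qquad\upsilon=K\widehat Y,\qquad\frac{d\widehat Y}{dt}=\Lambda\widehat Y+B_1\upsilon+J\big(C_0\widehat Y+\eta-\mathsf Cw\big),$$

where $\eta$ is the output of the filter $Q_0$ with input $\upsilon$. It has the form (4).

*Step 2. The linear closed loop has no eigenvalue in $\mathbb H$.* Consider a solution proportional to $e^{st}$ with $s\in\mathbb H$. Then $a=\theta(s)\upsilon$. Put $\widetilde Y=\Pi w-\Theta(s)B_0\upsilon$. The linear part of (14) gives

$$(s-\Lambda)\widetilde Y=B_1\upsilon,\qquad\mathsf Cw=C_0\widetilde Y+Q(s)\upsilon .$$

With $\mathsf e=\widehat Y-\widetilde Y$, we find

$$(s-\Lambda-JC_0)\mathsf e=J(Q_0-Q)\upsilon,\qquad(s-\Lambda-B_1K)\widetilde Y=B_1K\mathsf e,\qquad\upsilon=K(\widetilde Y+\mathsf e).$$

Thus $|\upsilon|\le C\sup_{\mathbb H}|Q_0-Q|\,|\upsilon|$, where $C$ does not depend on $s$ or $Q_0$. Choose $Q_0$ so that the factor is less than one. Then $\upsilon=0$. It follows that $u$, the filter states, $\mathsf e$, $\widetilde Y$, $\Pi z$ and $\Pi'z$ all vanish.

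*Step 3. The linear estimate.* The Laplace transform of the linear closed loop is the operator

$$\mathsf M(s)(z,x_c)=\Big((s-\mathcal A)z-e^{-s\tau}(\mathsf F-s\mathsf G)C_cx_c,\ \ (s-A_c)x_c-B_c\mathsf C\big(z+e^{-s\tau}\mathsf GC_cx_c\big)\Big).$$

It is Fredholm of index zero. By Step 2, it is invertible for $s\in\mathbb H$. Denote its value by $(F_1,F_2)$, and put $\mathsf N=\|z\|_{H^2}+|s|\,\|z\|_{L^2}$. For large $s\in\mathbb H$,

$$\mathsf N\le C\big(\|F_1\|_{L^2}+|s|\,|x_c|\big),\qquad|s|\,|x_c|\le|F_2|+C|x_c|+C|s|^{-1/8}\mathsf N .$$

Together with continuity on bounded sets, this yields

$$\|z\|_{H^2}+(1+|s|)\big(\|z\|_{L^2}+|x_c|\big)\le C\big(\|F_1\|_{L^2}+|F_2|\big),\qquad s\in\mathbb H .$$

Let $\mathbb E$ be the space of pairs $(z,x_c)$ such that

$$e^{\rho t}z\in L^2(0,\infty;\mathcal D(\mathcal A))\cap H^1(0,\infty;H),\qquad e^{\rho t}x_c\in H^1(-\tau,\infty).$$

By the Paley–Wiener theorem, the linear closed loop with zero initial data has a bounded causal solution operator from sources in $e^{-\rho t}L^2$ to $\mathbb E$. General initial data reduce to this case by subtracting an extension with compact support in time.

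*Step 4. The nonlinear system.* The norm of $\mathbb E$ controls $\sup_te^{\rho t}(\|w(t)\|_{H^1}+|x_c(t)|)$. For $d\le3$,

$$\|(w\cdot\nabla)\tilde w\|_{L^2}+\|(\tilde w\cdot\nabla)w\|_{L^2}\le C\|w\|_{H^2}\|\tilde w\|_{H^1}.$$

So the nonlinearity in (14) is a bounded quadratic map from $\mathbb E$ to the source space. The contraction principle gives a solution satisfying (5) for small data. The same estimate, applied on short time intervals together with causality, gives uniqueness among strong solutions. ∎

*Proof of Theorem 2.3.* For (ii), apply Theorem 2.2 with $k=0$ and $m=1$, once to the actuator and once to the sensor. For (iii), do the same with $k=1$, $\nu_\mu=\mu$ and $m=2$. In both cases (3) forces $j=0$, and Proposition 4.1 applies.

For (i), choose a compact subset of $\Gamma'$ with nonempty interior, and consider the Fréchet space of real smooth functions $\sigma$ supported in it. By Theorem 2.1(a), the operators $\mathcal A$ and $\mathcal A^t$ have countably many eigenfunctions $w$ up to scalar factors. By Theorem 2.1(b), each functional $\sigma\mapsto\ell_{\sigma e}(w)$ is nonzero. By Baire's theorem, some $\sigma$ lies in none of their kernels. Proposition 4.1 applies again. ∎

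## 5. Conclusions

The pointwise Kalman condition of [17] fails for some Navier–Stokes flows. For a residual set of steady forces, however, it holds at every viscosity and every steady state, and the force needs to be changed only inside a small ball. For these forces no interior controller is needed. One tangential actuator, one shear sensor and a finite-dimensional linear controller give local stabilization at any rate and under any known constant delay.

The proof does not decide whether a given force belongs to the residual set. It also gives no lower bound for the Kalman determinant or for the size of the region of attraction.

## Appendix

**Evaluation of (10).** Let $\varrho=1+\beta^2=|\xi_1|^2=|\xi_2|^2$. Write $v^i$ and $S_{ij}$ for components in the chosen frame. From the definitions,

$$\mathbf n_1=2\beta(-\beta,-3),\qquad\mathbf n_2=2\beta(-\beta,3),\qquad\mathbf n_3=(4\beta^2,0).$$

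Therefore

$$P_{\xi_1}\mathbf n_1=-\frac{2\beta(3-\beta^2)}{\varrho}a_1,\qquad P_{\xi_2}\mathbf n_2=\frac{2\beta(3-\beta^2)}{\varrho}a_2,\qquad P_{\xi_3}\mathbf n_3=0 .$$

Also,

$$c_1+c_3=\frac{(1-\beta^2)v^1+2\beta v^2}{2\varrho},\qquad c_2+c_3=\frac{(1-\beta^2)v^1-2\beta v^2}{2\varrho},$$

$$Sa_2\cdot a_2=\beta^2S_{11}+S_{22}+2\beta S_{12},\qquad Sa_1\cdot a_1=\beta^2S_{11}+S_{22}-2\beta S_{12}.$$

Substitution in (10) gives

$$\alpha(v,S)=\frac{4\beta^2(3-\beta^2)}{\varrho^3}\Big[(1-\beta^2)S_{12}\,v^1+(\beta^2S_{11}+S_{22})\,v^2\Big].$$

For $d=2$ and $\beta=2$, we have $S_{11}=-S_{22}$, and the result is $\frac{48}{125}(S_{12}v^1+S_{22}v^2)$. For $d=3$ and $\beta=1$, it is $(S_{11}+S_{22})v^2=-S_{33}v^2$. These are the two expressions in (9).
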